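# Same Throughput, Same Spectral Gap, Different Speed: The Convergence Time of the Distributed Subgradient Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—The time a cluster needs to train a model with the distributed subgradient method has been estimated from two properties of its network: the throughput and the spectral gap. We ask whether these two properties determine that time, and show that they do not. A directed and an undirected ring of the same degree have identical throughput and spectral gap, yet the directed ring is faster by a factor proportional to the number of nodes. We obtain this by computing the worst-case number of iterations, with its exact leading constant, for every symmetric consensus matrix and for sparse directed rings. For all other matrices we determine the constant up to an explicit additive term. It also follows that uniform averaging over a clique does not minimize the number of iterations.**

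## I. Introduction

In consensus-based learning, each node of a cluster averages its model with those of its predecessors in a *dependency graph*, and then takes a subgradient step on its own data [2]. The graph affects the training time in two ways. It fixes which stragglers a node must wait for, and hence the mean duration $\theta$ of an iteration. It also affects the number $K_\epsilon$ of iterations needed to reach accuracy $\epsilon$.

Neglia, Calbi, Towsley and Vardoyan [1] compare topologies through the product $K_\epsilon\theta$. They model $\theta$ in detail. For $K_\epsilon$ they use the classical bound $\mathcal O(1/(\gamma\epsilon^2))$ of [3], [4], where $\gamma$ is the spectral gap, and treat it as tight. One of their two test families consists of directed rings.

These rings have a curious property. Each one of even degree has an undirected twin with exactly the same $\gamma$ and, for every distribution of the computation times, exactly the same $\theta$. Do the twins train equally fast? If not, which property of the network determines $K_\epsilon$?

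We show that $K_\epsilon\sim 2\kappa/\epsilon^2$ for all symmetric consensus matrices and for sparse directed rings, where $\kappa$ is the value of an optimization problem that involves only the matrix. For symmetric vertex-transitive networks,

$$\kappa=c+\frac{a^2}{4(a+c)},\qquad a=\frac1{1-\lambda_2},\quad c=\frac1{1+\lambda_n},$$

where $\lambda_2$ and $\lambda_n$ are the second largest and the smallest eigenvalue. Thus $\kappa$ has order $n^2/d^2$ on the undirected ring with $n$ nodes and degree $d$. On its directed twin, $\kappa=n/(\pi d)+\mathcal O(1)$. As far as we know, the exact worst case of this method was previously available only numerically, one horizon at a time [5].

Sect. II presents the model and the twin rings. Sect. III characterizes $K_\epsilon$, and Sect. IV applies the result to specific topologies. Sect. V gives some numerical values, and Sect. VI reviews earlier work.

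## II. Notation and Background

A set of $n\ge2$ nodes minimizes $F=\frac1n\sum_iF_i$ over a closed convex set $X\subseteq\mathbb R^p$. The Distributed Subgradient Method (DSM) is

$$x_i(k+1)=\Pi_X\Big(\sum_j p_{i,j}x_j(k)-\alpha\, G_i(k)\Big),\tag{1}$$

where $G_i(k)$ is a subgradient of $F_i$ at $x_i(k)$ and $\alpha>0$ is the learning rate. The weight $p_{i,j}$ vanishes unless $j=i$ or $j$ belongs to the set $N_i$ of predecessors of $i$. We assume that:

- *A1)* each $F_i:\mathbb R^p\to\mathbb R$ is convex and 1-Lipschitz;
- *A2)* all nodes start from the same point of $X$, at distance at most 1 from a minimizer $x^*$;
- *A3)* $P=(p_{i,j})$ is doubly stochastic, and $\gamma=1-\sigma_2(P)>0$, where $\sigma_2$ is the second largest singular value.

For a Lipschitz constant $L$ and an initial distance $R$, replace $\epsilon$ by $\epsilon/(LR)$ in what follows.

As in [1], [4], the output is the average $\hat y=\frac1{nK}\sum_i\sum_{k=0}^{K-1}x_i(k)$. Let $e(K,\alpha)$ be the supremum of $F(\hat y)-F(x^*)$ over all dimensions, all unconstrained instances ($X=\mathbb R^p$) and all choices of subgradients. We define

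$$K_\epsilon=\min\{K: e(K,\alpha)\le\epsilon\text{ for some }\alpha>0\}.$$

The computation times $\tau_i(k)$ are i.i.d. with finite mean. Node $i$ completes iteration $k$ at time

$$T_i(k)=\tau_i(k)+\max_{j\in N_i\cup\{i\}}T_j(k-1),\qquad T_i(0)=0.\tag{2}$$

Almost surely, $T_i(k)/k$ converges to a constant $\theta$ that does not depend on $i$ [1, Prop. III.2]. The throughput is $1/\theta$, and the convergence time is $T_\epsilon=K_\epsilon\theta$.

In the *directed ring* of degree $d<n$, node $i$ has predecessors $i-1,\dots,i-d$ modulo $n$. For even $d$, in the *undirected ring* it has predecessors $i\pm1,\dots,i\pm d/2$. Both use the uniform weights $1/(d+1)$.

**Proposition II.1.** *For even $d$, the two rings have the same $\theta$ and the same $\gamma$.*

*Proof.* Suppose $T_i(k)$ solves (2) on the directed ring. Then $T_{i+kd/2}(k)$ solves (2) on the undirected ring with computation times $\tau_{i+kd/2}(k)$, which are again i.i.d. with the same law. Hence $\max_iT_i(k)$ has the same distribution on both rings. The two consensus matrices differ by a cyclic permutation of the rows, so they have the same singular values. □

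## III. Convergence speed: number of iterations

A *family* $u=(u_1,\dots,u_n)$ assigns a vector to each node. With $|\cdot|$ the Euclidean norm, we write

$$\langle u,v\rangle=\frac1n\sum_iu_i^\intercal v_i,\qquad\|u\|=\langle u,u\rangle^{1/2},\qquad\|u\|_1=\frac1n\sum_i|u_i|\le\|u\|.$$

Matrices act by $(Pu)_i=\sum_jp_{i,j}u_j$, and their norm is the spectral norm. Let $J$ be the matrix with all entries $1/n$. A family is *centred* if $Ju=0$.

By A3, $I-P$ and $I-P^\intercal P$ vanish on constant families and are invertible on centred ones. Denoting pseudo-inverses by $\dagger$, we set

$$Z=(I-P)^\dagger,\qquad Q=\tfrac12\big[I+(I-P)(I-P^\intercal P)^\dagger(I-P)^\intercal\big],\qquad\rho=\|Q\|.$$

If $P$ is normal, each eigenvalue $\lambda\neq1$ gives eigenvalues of $Z$ and $Q$ equal respectively to

$$\frac1{1-\lambda}\qquad\text{and}\qquad\frac12+\frac{|1-\lambda|^2}{2(1-|\lambda|^2)}.\tag{3}$$

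In particular, $Q=(I+P)^{-1}$ when $P$ is symmetric. In general, with $q=\min_ip_{i,i}$,

$$\rho=\max_{u\ne0\text{ centred}}\frac{\langle u,u-Pu\rangle}{\|u\|^2-\|Pu\|^2}\le\min\Big\{\frac1\gamma,\frac1{2q}\Big\}.\tag{4}$$

The first bound follows from the Cauchy–Schwarz inequality, and the second from expanding $\|(P-qI)u\|^2\le(1-q)^2\|u\|^2$.

### A. A bound for every accuracy

The usual analysis bounds the disagreement among nodes at each iteration. We only bound the disagreement among their time averages, which can be governed by a much smaller constant.

**Proposition III.1.** *For every closed convex $X$,*

$$F(\hat y)-F(x^*)\le\frac1{2\alpha K}+\alpha\Big(\rho+\|Z\|+\frac{\|Z\|^2}{2K}\Big).$$

*In particular, the error is at most $\epsilon$ if $K\ge(\rho+\|Z\|)(2/\epsilon^2+1/2)$ and $\alpha=1/(\epsilon K)$.*

*Proof.* Let $u_i(k)=(x_i(k)-x^*)/\alpha$, and let a hat denote an average over $0\le k<K$. By A1,

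$$F_i(\hat y)-F_i(x^*)\le|\hat x_i-\hat y|+F_i(\hat x_i)-F_i(x^*)\le|\hat x_i-\hat y|+\frac\alpha K\sum_kG_i(k)^\intercal u_i(k).$$

Averaging over the nodes,

$$\frac{F(\hat y)-F(x^*)}\alpha\le\|(I-J)\hat u\|_1+\frac1K\sum_k\langle G(k),u(k)\rangle.\tag{5}$$

For the first term, let $H(k)=Pu(k)-u(k+1)$. We have $|H_i(k)|\le1$, because $(Px(k))_i\in X$ and $\Pi_X$ is nonexpansive. Averaging over time and applying $Z$, which annihilates the constant family $u(0)$, gives

$$(I-J)\hat u=-Z\hat H-Zu(K)/K.\tag{6}$$

For the second term, we use that any two families satisfy

$$\langle v,u\rangle\le\tfrac12\|u\|^2-\tfrac12\|Pu-v\|^2+\langle v,Qv\rangle.\tag{7}$$

To see this, observe that

$$\langle v,u\rangle-\tfrac12\|u\|^2+\tfrac12\|Pu-v\|^2=\tfrac12\|v\|^2+\langle(I-P)^\intercal v,u\rangle-\tfrac12\langle u,(I-P^\intercal P)u\rangle.$$

The maximum of the right-hand side over $u$ is $\langle v,Qv\rangle$.

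Since $\|u(k+1)\|\le\|Pu(k)-G(k)\|$, inequality (7) telescopes. The right-hand side of (5) is then at most

$$\|Z\|+\rho+\frac{\|u(0)\|^2-\|u(K)\|^2+2\|Z\|\,\|u(K)\|}{2K}.$$

We conclude by using $\|u(0)\|\le1/\alpha$ and maximizing over $\|u(K)\|$. The last claim follows by substitution. □

### B. Exact analysis

A worst-case instance can spend each node's subgradient on a persistent force $g_i$, which keeps the nodes apart, and on a fluctuating force $h_i$, which makes them oscillate. We call a pair of families $(g,h)$ *admissible* if

$$g\text{ is centred}\qquad\text{and}\qquad|g_i|^2+|h_i|^2\le1\ \text{ for all }i.$$

Let $\Phi(g)=\|Zg\|_1-\langle g,Zg\rangle$. Maximizing over admissible pairs, define

$$\kappa^+=\max\ \big\{\Phi(g)+\langle h,Qh\rangle\big\},$$

$$\kappa^-=\max\ \big\{\Phi(g)+\langle h,w\rangle:\ w=(I+P)^{-1}h,\ \ h_i^\intercal w_i\ge0\text{ for all }i\big\}.$$

Only the Gram matrices of $g$ and $h$ matter, so all vectors may be taken in $\mathbb R^n$ and the maxima are attained. Taking $g=0$ and $h$ constant shows that $\kappa^\pm\ge1/2$.

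**Proposition III.2.** *Under A1–A3,*

$$2\kappa^-\le\liminf_{\epsilon\to0}\epsilon^2K_\epsilon\le\limsup_{\epsilon\to0}\epsilon^2K_\epsilon\le2\kappa^+,$$

*and $\kappa^+\le\kappa^-+\rho$. If $P$ is symmetric, then $\kappa^-=\kappa^+$.*

Whenever the two values coincide, we denote them by $\kappa$. Then $K_\epsilon\sim2\kappa/\epsilon^2$, and the proof shows that $\alpha=(2\kappa K)^{-1/2}$ is an asymptotically optimal learning rate.

*Proof.* We treat separately the upper bound, the lower bound and their comparison.

*a) Upper bound.* We keep the notation of the previous proof, where now $H=G$. Let

$$m=J\hat G,\qquad g=\hat G-m,\qquad\xi=-Zg,\qquad U_0=\|u(0)\|,\qquad U=\|u(K)\|.$$

Then $\|g\|\le1$, $|g_i|\le2$ and $\|\xi\|\le\|Z\|$. Also $m=J(u(0)-u(K))/K$, so $\|m\|\le(U_0+U)/K$.

Since $(P-I)\xi=g$,

$$u(k+1)-\xi=P(u(k)-\xi)-(G(k)-g).$$

We write

$$\langle G(k),u(k)\rangle=\langle G(k)-g,u(k)-\xi\rangle+\langle G(k),\xi\rangle+\langle g,u(k)-\xi\rangle$$

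and average over $k$. The first term is bounded by (7), and the second has average $-\langle g,Zg\rangle$. By (6), $(I-J)\hat u$ is within $\|Z\|U/K$ of $\xi$. This controls both the third term and the first term of (5).

Let $h_i$ be the concatenation of the $K$ vectors $(G_i(k)-g_i)/\sqrt K$. We obtain

$$\frac{F(\hat y)-F(x^*)}\alpha\le\Phi(g)+\langle h,Qh\rangle+\frac{\|u(0)-\xi\|^2-\|u(K)-\xi\|^2+4\|Z\|U}{2K}.\tag{8}$$

The pair $(g,h)$ is almost admissible, because

$$|g_i|^2+|h_i|^2=\frac1K\sum_k|G_i(k)|^2-2g_i^\intercal m_i\le1+4\|m\|.$$

Dividing it by $\sqrt{1+4\|m\|}$ makes it admissible. As $\langle g,Zg\rangle\ge0$, it follows that

$$\Phi(g)+\langle h,Qh\rangle\le\kappa^++4(\|Z\|+\rho)\|m\|.$$

Hence the right-hand side of (8) is at most $\kappa^++[U_0^2-U^2+C(1+U_0+U)]/(2K)$, where $C$ depends only on $P$. Maximizing over $U$ and using $U_0\le1/\alpha$ gives, for another such constant $C'$,

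$$e(K,\alpha)\le\frac1{2\alpha K}+\alpha\kappa^++\frac{C'(1+\alpha)}K.$$

With $\alpha=(2\kappa^+K)^{-1/2}$, the error is at most $\sqrt{2\kappa^+/K}+\mathcal O(1/K)$.

*b) An instance with persistent error.* Let $(g,h)$ attain $\kappa^-$, and put

$$\xi=-Zg,\qquad w=(I+P)^{-1}h,\qquad b_i=g_i^\intercal\xi_i+h_i^\intercal w_i.$$

Then $\kappa^-=\frac1n\sum_i(b_i+|\xi_i|)$. All statements in this step and the next hold for $\delta>0$ small enough, depending only on $P$ and $(g,h)$.

We first take the learning rate equal to one, and use points $z=(z^1,z^2,z^3)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. For $s=\pm1$ let

$$A_i^s=(g_i,\,sh_i,\,0),\qquad B_i^s=\big(-\delta\xi_i,\,s\delta w_i,\,-\tfrac12\big),\qquad V_i^s=\big(\xi_i,\,sw_i,\,\tfrac1{2\delta}\big).$$

We have $|A_i^s|\le1$, $|B_i^s|\le1$ and $(A_i^s)^\intercal V_i^s=b_i$. The number $M_i=(A_i^s-B_i^s)^\intercal V_i^s=1/(4\delta)+\mathcal O(1)$ is positive and does not depend on $s$.

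Let $t_k=(1-\delta)^k$ and $s_k=(-1)^k$, and consider the trajectory

$$z_i(k)=(1-t_k)V_i^{s_k},$$

which starts at the origin. From $(P-I)\xi=g$ and $(I+P)w=h$,

$$(Pz(k))_i-z_i(k+1)=(1-t_k)A_i^{s_k}+t_kB_i^{s_k}.\tag{9}$$

We claim that (9) is a subgradient at $z_i(k)$ of the convex 1-Lipschitz function

$$f_i(z)=\max_{s=\pm1,\ 0\le t\le1}\Big\{\big((1-t)A_i^s+tB_i^s\big)^\intercal z+M_i\big(t-t^2/2\big)\Big\}.$$

At $z_i(k)$, the part of the maximand that depends on $s$ is

$$s\,s_k(1-t_k)\big[(1-t)h_i^\intercal w_i+t\delta|w_i|^2\big].$$

The bracket is nonnegative, so $s=s_k$ is optimal. The maximand then equals $(1-t_k)b_i+M_i(t\,t_k-t^2/2)$, which is largest at $t=t_k$. This proves the claim and gives

$$f_i(z_i(k))=(1-t_k)b_i+M_it_k^2/2.$$

Next we add an affine piece that no node ever sees, but that is large at the network average. With $\nu_i=\xi_i/|\xi_i|$ (and $\nu_i=0$ if $\xi_i=0$), let

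$$\ell_i(z)=b_i+|\xi_i|-\sqrt\delta-\nu_i^\intercal z^1-\delta^2z^3,\qquad\psi_i=\max\{f_i,\ell_i\}.$$

Along the trajectory,

$$(f_i-\ell_i)(z_i(k))\ge\sqrt\delta-t_k(b_i+|\xi_i|)+\frac{M_it_k^2}2\ge\sqrt\delta-\frac{(b_i+|\xi_i|)^2}{2M_i}>0.$$

Therefore $z(k)$ is a run of DSM on the functions $\psi_i$, which are $\sqrt{1+\delta^4}$-Lipschitz.

Taking $t=0$ shows that $\psi_i(z)\ge g_i^\intercal z^1$, so $\Psi=\frac1n\sum_i\psi_i$ is nonnegative. At $z^*=(0,0,\delta^{-3})$ we have $f_i=0$ and $\ell_i<0$. Thus $z^*$ is a minimizer and $\Psi(z^*)=0$.

Since $\xi$ is centred, the output $\hat z$ has $\hat z^1=0$ and $\hat z^3\le1/(2\delta)$ for every $K$. Consequently,

$$\Psi(\hat z)\ge\frac1n\sum_i\ell_i(\hat z)\ge\kappa^--2\sqrt\delta.\tag{10}$$

*c) Lower bound.* Suppose first that $\alpha\le\delta^4$. Put $\tilde\alpha=(1-\delta)\alpha$ and $\eta=\min\{\delta,1/(\alpha K)\}$. Adding a scalar coordinate $x'$, define

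$$F_i(x',x'')=(1-\delta)\big[\eta\,|x'-(1-\delta)|+\tilde\alpha\,\psi_i(x''/\tilde\alpha)\big].$$

These functions are 1-Lipschitz, and the minimizer $(1-\delta,\tilde\alpha z^*)$ has norm at most 1. From the origin, DSM can follow $(k\tilde\alpha\eta,\ \tilde\alpha z_i(k))$ for $k<K$. The first coordinate has time average at most $(1-\delta)/2$. By (10),

$$e(K,\alpha)\ge(1-\delta)^2\big[\eta/2+\alpha(\kappa^--2\sqrt\delta)\big].$$

If $\alpha>\delta^4$ and $K\ge2$, take $F_i(x)=|x|$ on $\mathbb R$. The iterates $0,\alpha,0,\alpha,\dots$ form a run with error at least $\alpha/3$. Finally, $e(1,\alpha)=1$. For all $K$ and $\alpha$, then,

$$e(K,\alpha)\ge\min\Big\{\frac{\delta^4}3,\ (1-\delta)^2\sqrt{\frac{2(\kappa^--2\sqrt\delta)}K}\Big\}.$$

Letting $\epsilon\to0$ and then $\delta\to0$ proves the lower bound.

*d) Comparison.* Taking $h=0$ gives $\kappa^-\ge\max\Phi\ge\kappa^+-\rho$.

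Now let $P$ be symmetric, so that $Q=(I+P)^{-1}$, and let $(g,h)$ attain $\kappa^+$. Multiplying a single $h_i$ by $t\in[0,1]$ preserves admissibility. The derivative of the objective at $t=1$ is $\frac2nh_i^\intercal(Qh)_i$, and it must be nonnegative. So $(g,h)$ is feasible for $\kappa^-$, with the same value. □

## IV. Comparing Dependency Graphs

### A. Symmetric weights

We call $P$ *vertex-transitive* if it is invariant under a group of permutations that acts transitively on the nodes.

**Proposition IV.1.** *Let $P$ be symmetric, with eigenvalues $1>\lambda_2\ge\dots\ge\lambda_n$. Put $a=1/(1-\lambda_2)$ and $c=1/(1+\lambda_n)$. Then*

$$\kappa\le c+\frac{a^2}{4(a+c)},\tag{11}$$

*with equality if $P$ is vertex-transitive. Moreover, every $P$ satisfying A3 has $\kappa^+\le9/(8\gamma)$, and this bound is attained for every $\gamma\in(0,1]$.*

*Proof.* Let $(g,h)$ be admissible and $t=\|Zg\|$. Then $\langle g,Zg\rangle\ge t^2/a$, $\|g\|\ge t/a$ and $\rho=c$. Therefore

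$$\Phi(g)+\langle h,Qh\rangle\le t-\frac{t^2}a+c\Big(1-\frac{t^2}{a^2}\Big).$$

The maximum occurs at $t=a^2/(2(a+c))<a$ and equals the right-hand side of (11).

If $P$ is vertex-transitive, the rows of each spectral projector have equal norms. Each eigenvalue $\lambda$ therefore has a family of unit vectors $u^\lambda$ with $Pu^\lambda=\lambda u^\lambda$. The pair $g=(t/a)u^{\lambda_2}$, $h=\sqrt{1-t^2/a^2}\,u^{\lambda_n}$ gives equality.

For general $P$, the same upper estimate holds with $a=c=1/\gamma$, by A3 and (4). Equality holds for $P=\gamma J+(1-\gamma)S$, where $S$ is the permutation matrix of a perfect matching on $n\ge4$ nodes. □

The best possible form of the classical bound is therefore $K_\epsilon\le(9/4+o(1))/(\gamma\epsilon^2)$. On symmetric vertex-transitive networks, the factor $1/(1-\lambda_2)$ cannot be removed by varying the learning rate or by weighting the output differently.

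**Proposition IV.2.** *Let $P$ be symmetric and vertex-transitive with $\lambda_2\ge0$, and let $\epsilon\le1/20$. There is an instance with the following property. For any learning rates $\alpha(k)\ge0$, if a convex combination of the iterates $x_i(k)$, $k\le K$, has error at most $\epsilon$, then*

$$K\ge\frac1{300(1-\lambda_2)\epsilon^2}.$$

*Proof.* We use the classical maximum-of-coordinates function [7], and hide it from the nodes whenever they disagree. Let $u=u^{\lambda_2}$, $M=\lfloor1/(36\epsilon^2)\rfloor$ and $\beta=M^{-1/2}\ge6\epsilon$. For $x''\in\mathbb R^M$ define

$$3F_i(x',x'')=u_i^\intercal x'+\max\Big\{0,\ u_i^\intercal x'+\max_j(\beta-x''_j)\Big\}.$$

Since $u$ is centred, $3F\ge\max\{0,\max_j(\beta-x''_j)\}$. The point $(0,\beta\mathbf 1)$ has norm 1 and value 0. So A1 and A2 hold when DSM starts at the origin.

With ties broken identically at all nodes, the iterates have the form $(-r_ku_i,x''(k))$. Put $\alpha_k=\alpha(k)/3$, and call step $k$ *active* if $r_k<\max_j(\beta-x''_j(k))$.

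- In an inactive step, $x''$ does not move and $r_{k+1}=\lambda_2r_k+\alpha_k$.
- In an active step, one coordinate of $x''$ grows by $\alpha_k$ and $r_{k+1}=\lambda_2r_k+2\alpha_k$.

Active steps require $r_k<\beta$. Hence $\tilde r_k=\min\{r_k,2\beta\}$ satisfies

$$\tilde r_{k+1}\ge\lambda_2\tilde r_k+\mathbf 1_{\{k\text{ active}\}}\min\{\alpha_k,\beta\}.$$

Summing over $k<K$,

$$\sum_{k\text{ active}}\min\{\alpha_k,\beta\}\le2\beta\big(1+(1-\lambda_2)K\big).$$

An error of at most $\epsilon$ forces every coordinate of $x''(K)$ to be at least $\beta/2$. The left-hand side is then at least $M\beta/2$. So $(1-\lambda_2)K\ge M/4-1\ge1/(300\epsilon^2)$. □

### B. Rings

The directed ring has eigenvalues

$$\lambda(\phi)=\frac1{d+1}\sum_{l=0}^de^{-\mathrm il\phi}=e^{-\mathrm id\phi/2}D(\phi),\qquad D(\phi)=\frac{\sin((d+1)\phi/2)}{(d+1)\sin(\phi/2)},$$

where $\phi$ ranges over the multiples of $2\pi/n$. Its undirected twin has eigenvalues $D(\phi)$. The spectral gap ignores the phase factor, but $Z$ does not.

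**Proposition IV.3.** *For the directed ring with $n\ge40d$, let $\zeta=1/(1-\lambda(2\pi/n))$. Then*

$$\kappa^-=\kappa^+=|\zeta|-\operatorname{Re}\zeta=\frac n{\pi d}+\mathcal O(1),\qquad\rho+\|Z\|\le\frac n{\pi d}+5.$$

*In particular, $\kappa=1/\sin(\pi/n)-1$ for the directed cycle.*

*Proof.* By conjugation it suffices to consider $0<\phi\le\pi$.

If $\phi>\pi/d$, then $d\ge2$ and $|\lambda|\le1/(d\sin(\pi/(2d)))\le1/\sqrt2$. Both numbers in (3) then have modulus at most $3.5$.

If $\phi\le\pi/d$, let $l,l'$ be independent and uniform on $\{0,\dots,d\}$. We have

$$\sin\frac{d\phi}2\le|1-\lambda|\le\frac{d\phi}2,\qquad1-|\lambda|^2=\mathbb E\big[1-\cos((l-l')\phi)\big]\ge\frac{d^2\phi^2}{3\pi^2},$$

where the last step uses $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$. By (3), $\rho\le1/2+3\pi^2/8<4.3$.

Put $\omega=\pi d/n\le\pi/40$. The same estimates give $12.7\le1/\omega\le|\zeta|\le1/\sin\omega$. Every eigenvalue of $Z$ other than $\zeta$ and $\bar\zeta$ has modulus at most $\max\{3.5,1/\sin2\omega\}\le0.51|\zeta|$. Hence $\|Z\|=|\zeta|$, and the bound on $\rho+\|Z\|$ follows.

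Next, $1-\operatorname{Re}\lambda(2\pi/n)\le\frac12(2\pi/n)^2\,\mathbb E[l^2]\le\omega^2$. This yields $0\le\operatorname{Re}\zeta\le(\omega/\sin\omega)^2\le1.01$.

Let $\Lambda=|\zeta|/2-\operatorname{Re}\zeta$. Then $\Lambda\ge\max\{\rho,\,0.14|\zeta|\}$. Every eigenvalue $z$ of $Z$ has $\operatorname{Re}z\ge0$, and therefore satisfies $|z|^2/(2|\zeta|)-\operatorname{Re}z\le\Lambda$. Expanding in the Fourier basis, we find for every admissible pair

$$\Phi(g)+\langle h,Qh\rangle\le\frac{|\zeta|}2+\frac{\|Zg\|^2}{2|\zeta|}-\langle g,Zg\rangle+\rho\|h\|^2\le\frac{|\zeta|}2+\Lambda\big(\|g\|^2+\|h\|^2\big).$$

Thus $\kappa^+\le|\zeta|-\operatorname{Re}\zeta$. Conversely, identify $\mathbb R^2$ with $\mathbb C$ and take $g_j=e^{2\pi\mathrm ij/n}$ and $h=0$. Then $Zg=\zeta g$, so $\kappa^-\ge|\zeta|-\operatorname{Re}\zeta$. □

We can now answer the question about the twins.

**Proposition IV.4.** *Let $d$ be even and $n\ge40d$. Then*

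$$\lim_{\epsilon\to0}\frac{T_\epsilon(\text{undirected ring})}{T_\epsilon(\text{directed ring})}=(1+o(1))\frac{3n}{2\pi(d+2)},$$

*where $o(1)$ vanishes as $n/d\to\infty$. For every $\epsilon\le1/20$, the ratio is at least a universal positive constant times $n/d$.*

*Proof.* By Proposition II.1, the ratio of the times equals the ratio of the iteration counts.

The function $D(\phi)=\frac1{d+1}\sum_{|l|\le d/2}\cos l\phi$ is nonnegative and decreasing on $[0,\pi/d]$. On $[\pi/d,\pi]$ its modulus is at most $1/\sqrt2$. On the undirected ring, therefore, $c\le3.5$ and

$$\gamma=1-\lambda_2=1-D(2\pi/n)\le\frac{\pi^2d(d+2)}{6n^2},$$

with asymptotic equality as $n/d\to\infty$. Proposition IV.1 gives $\kappa=1/(4\gamma)+\mathcal O(1)$, and Proposition IV.3 then gives the limit. The last claim follows from Propositions III.1, IV.2 and IV.3. □

Disagreement decays equally slowly on the twins. On the directed ring it also rotates, so the effect of a persistent force largely cancels over each revolution.

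Adding edges can therefore be harmful. If we add all reverse edges to a sparse directed ring and keep uniform weights, the spectral gap increases, but $K_\epsilon$ is multiplied by about $3n/(8\pi(d+1))$. By (2), the throughput does not improve either.

### C. Cliques and expanders

The clique with uniform weights, $P=J$, has the largest possible spectral gap, and (11) gives $\kappa=9/8$. It is not the best choice.

**Proposition IV.5.** *Every symmetric $P$ has $\kappa\ge1$, with equality if and only if $P=\frac13I+\frac23J$.*

*Proof.* Let $u_i$ be the $i$-th row of $I-J$, scaled to unit length. Take $g=u/3$ and $h=\sqrt8\,u/3$. Since $\|Zg\|_1\ge\langle u,Zg\rangle$,

$$\kappa\ge\tfrac29\langle u,Zu\rangle+\tfrac89\langle u,Qu\rangle=1+\frac1{n-1}\sum_{j=2}^n\frac{(1-3\lambda_j)^2}{9(1-\lambda_j^2)}.$$

So $\kappa>1$ unless all nontrivial eigenvalues equal $1/3$. In that case $P=\frac13I+\frac23J$, and (11) gives $\kappa=1$. □

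Graphs of bounded degree come close to this optimum. For $d=258$ there are arbitrarily large $d$-regular graphs whose adjacency matrix $A$ has all eigenvalues but one in $[-2\sqrt{d-1},2\sqrt{d-1}]$ [8]. The nontrivial eigenvalues of $P=\frac13I+\frac2{3d}A$ then lie in $[1/4,5/12]$, and (11) gives $\kappa<1.1$. For small $\epsilon$, such a network needs fewer iterations than the uniform clique. By (2), its throughput is at least as high for every distribution of the computation times.

Note that (1) with $P=J$ differs from the parameter-server iteration, because each node evaluates its subgradient at its own estimate. The centralized method has $K_\epsilon\sim1/\epsilon^2$. Proposition IV.5 thus says that the best symmetric network costs exactly a factor of two in iterations.

## V. Numerical Evaluation

Table I evaluates Propositions IV.1 and IV.3 for $n=1000$, the cluster size in the learning experiments of [1]. The entries are rounded values of the formulas, not simulation results.

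**Table I. Twin rings with 1000 nodes.**

| $d$ | $1/\gamma$ (both rings) | $\kappa$, undirected | $\kappa$, directed | Ratio of times |
|---|---|---|---|---|
| 2 | 76000 | 19000 | 158 | 120 |
| 4 | 25300 | 6330 | 78.8 | 80 |
| 10 | 5070 | 1270 | 31.1 | 41 |
| 20 | 1380 | 346 | 15.2 | 23 |

The gain requires the right learning rate. On directed rings this is of order $\gamma^{1/4}/\sqrt K$. The customary choice $\sqrt{\gamma/K}$ is too small, because the term $1/(2\alpha K)$ alone is then of order $1/\sqrt{\gamma K}$.

## VI. Related work and Discussion

Upper bounds in terms of $\gamma$ appear in [3], [4]. Reference [3] also proves an $\Omega(1/\gamma)$ lower bound for dual averaging at fixed accuracy, and [9] studies which polynomially decaying learning rates make a distributed subgradient method asymptotically independent of the network. Proposition IV.2 gives the product $1/((1-\lambda_2)\epsilon^2)$ for all learning rates at once.

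The closest work on exact constants is that of Colla and Hendrickx [5]. They compute the worst case of DSM numerically, through a semidefinite program whose size grows with $K$. Our characterization removes the horizon and yields closed forms. Exact linear rates for gradient tracking, a different algorithm, are obtained in [10].

Refinements of the spectral gap in [11], [12], [13] use the moduli of the eigenvalues or assume symmetric weights, so they do not capture the advantage of the directed twin. Reference [14] shows that the location of complex eigenvalues matters for noise amplification in stochastic gradient tracking, including on directed rings.

The quantity $\|Z\|$ is Chatterjee's relaxation time for nonreversible Markov chains [6]. He shows that it governs empirical averages, and that it has order $n$ on the lazy directed cycle, whose mixing time has order $n^2$. Identity (6) is the Poisson-equation argument he uses. Our analysis shows that the same time scale survives the nonlinear feedback of subgradients. Nonreversibility is also known to accelerate some samplers [15], and errors linear in $n$ are familiar for incremental methods that pass a single iterate around a cycle [16].

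Our results concern the worst case of DSM. Typical datasets may behave better, and primal-dual algorithms have better guarantees [17]. The exact constants assume an unconstrained problem, a constant learning rate and the averaged output. For a general nonsymmetric matrix we have not closed the gap between $\kappa^-$ and $\kappa^+$. By (4), this gap is at most 1 when every node keeps at least half of the weight.

## VII. Conclusions

Throughput and spectral gap do not determine the convergence time of the distributed subgradient method. We have computed the leading constant of its worst-case iteration count for all symmetric consensus matrices and for sparse directed rings. A directed ring beats its undirected twin by a factor of order $n/d$ at identical throughput. Among symmetric matrices, the unique minimizer of the constant gives one third of the weight to the local model and two thirds to the global average.
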